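# Volumes of faces and the rounding of discrete bottleneck problems

Claude

*Autonomous unpublished manuscript*

We study the minimization of the largest of several affine functions over the vertices of a 0–1 polytope in $\mathbb R^k$. The worst additive gap between this problem and its real-valued relaxation, over all faces and all constant terms, is determined within a factor $O(\log k)$ by volumes. Given a linear optimization oracle for the polytope, a vertex whose value exceeds the real-valued optimum by at most $O(\log k)$ times this gap is found in randomized polynomial time. The gap itself is NP-hard to approximate within $k^{1/2-\varepsilon}$. We also show that a vector balancing bound for the edges of a 0–1 polytope, in any norm, gives a rounding bound for the polytope, with at most a logarithmic loss.

Tamir [17] studied the minimization of $\max_j p_jx_j$, $p\ge0$, over the integral solutions of a class of linear systems that includes the totally unimodular ones. He observed that the integral optimum exceeds the real one by at most $\max_j p_j$, whatever the right-hand sides and bounds. He then reached the integral optimum by solving one real-valued problem per variable. His argument needs each term of the maximum to involve a single variable. When variables share resources, as in makespan, congestion and multi-scenario problems, exact solution is NP-hard. Two questions remain: what determines the gap, and can a bound on it that holds for all data be attained efficiently?

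For the cube, with errors measured in a norm, discrepancy theory answers both. The gap is the hereditary discrepancy, up to a factor 2 [11]. Bansal [3] attained it within a logarithmic factor for the maximum norm. Dadush, Nikolov, Talwar and Tomczak-Jaegermann [6] did so for every norm, by showing that the volume lower bound of Banaszczyk [2] is tight within $O(\log k)$. Bottleneck problems, however, have one-sided errors and combinatorial constraints that must hold exactly. In this paper we answer both questions, within the same factor $O(\log k)$, for one-sided errors and arbitrary 0–1 polytopes. The algorithm applies, for example, to flows, matchings, spanning trees and matroid intersections.

Let $P\subseteq\mathbb R^k$, $k\ge2$, be a polytope, let $D$ be a matrix with rows $D_1,\dots,D_m$, and let $c\in\mathbb R^m$. Our problem is

$$\text{Min } g(x)=\max_{1\le i\le m}\{D_ix+c_i\},\qquad x \text{ a vertex of } P. \tag{1}$$

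Denote its value by $\bar z$, and let $z^*=\min_P g$. With $f(y)=\max_i D_iy$ we have

$$g(x+y)\le g(x)+f(y). \tag{2}$$

Until we come to the procedure, $f$ may be any finite sublinear (convex and positively homogeneous) function, and $g$ any finite convex function satisfying (2).

For a face $F$ of $P$, let $\gamma(F)$ be the least $t\ge0$ such that for each $q\in F$ some vertex $v$ of $F$ has $f(v-q)\le t$. This is the error of face-preserving rounding, as in [16]. In problem (1), $\gamma(F)$ is exactly the largest value of $\bar z-z^*$ when $P$ is replaced by $F$ and $c$ ranges over $\mathbb R^m$. For one inequality round a real optimum, and for the other take $c=-Dq$. Let $\gamma_d$ be the maximum of $\gamma(F)$ over faces of dimension at most $d$. We call $\gamma=\gamma_k$ the *gap*.

The volume of a subset of a face is taken in the affine hull of that face; on a vertex it is counting measure. If $\dim F=d\ge1$, let $\beta(F)$ be the least $t\ge0$ such that some point $v\in F$, not necessarily a vertex, satisfies

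$$\operatorname{vol}\{q\in F\mid f(v-q)\le t\}\ \ge\ 50^{-d}\operatorname{vol}F. \tag{3}$$

The least value exists because the left side is upper semicontinuous in $(v,t)$. Put $\beta(F)=0$ for a vertex. Let $\beta_d$ be the maximum of $\beta(F)$ over faces of dimension at most $d$, and set

$$\Lambda_n=\beta_n+\sum_{d=1}^{n-1}\frac{\beta_d}{d}. \tag{4}$$

Then $\Lambda_n$ is nondecreasing in $n$, and $\Lambda_n\le(2+\ln n)\beta_n$ for $n\ge1$.

**Lemma 1.** *If $P$ is a 0–1 polytope, then $\beta_d\le\gamma_d$ for all $d$.*

**Proof.** A face $F$ of dimension $d$ projects injectively onto some $d$ coordinates, so it has at most $2^d$ vertices $v$. The sets $\{q\in F\mid f(v-q)\le\gamma(F)\}$ cover $F$. One of them has volume at least $2^{-d}\operatorname{vol}F$. ∎

To obtain a converse we descend from $P$ to a vertex, one facet at a time. For a face $F$ of dimension $d$ put

$$F(z)=\{x\in F\mid g(x)\le z\},\qquad \sigma_F(z)=\frac{\operatorname{vol}F(z)}{\operatorname{vol}F},$$

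and, if $d\ge1$, put $\rho_F(z)=\sigma_F(z)^{1/d}$. The function $\rho_F$ is nondecreasing, is at most 1, and is positive for $z>\min_Fg$. By the Brunn–Minkowski inequality [14] it is concave for $z\ge\min_F g$.

For a facet $G$ of $F$, let $\nu_G$ be its outer unit normal within the affine hull of $F$. Let $w_G(z)$ be the width of $F(z)$ in the direction $\nu_G$. Call $G$ *dense at $z$* if $\sigma_G(z)\ge\sigma_F(z)/800$. The next lemma says that either $F(z)$ grows quickly with $z$, or there is a dense facet.

**Lemma 2.** *Let $\dim F=d\ge1$ and $\min_Fg\le z'<z$. If*

$$200\,\beta(F)\,\bigl(\rho_F(z)-\rho_F(z')\bigr)\le z-z', \tag{5}$$

*then*

$$\sum_{G\text{ dense at }z}w_G(z)\operatorname{vol}G(z)\ \ge\ \tfrac14\operatorname{vol}F(z)>0. \tag{6}$$

**Proof.** Write $S=F(z)$, $\beta=\beta(F)$ and $\rho=\rho_F(z)>0$. We enlarge $S$ by a set $B$ of cheap moves, and compare the added volume inside and outside $F$.

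Take $v$ satisfying (3) with $t=\beta$, and let $T$ be the compact convex set appearing there. By Fubini's theorem,

$$\int_T\operatorname{vol}\bigl(T\cap(2o-T)\bigr)\,do=2^{-d}(\operatorname{vol}T)^2.$$

Hence for some $o\in T$ the set $T_0=T\cap(2o-T)$ has volume at least $100^{-d}\operatorname{vol}F$. Let $B$ be the convex hull of $0$ and $v-T_0$. Then $f\le\beta$ on $B$.

For $q\in T_0$ we have $2o-q\in F$ and $v-q=(v-o)+((2o-q)-o)$. Thus $B\subseteq2(F-o)$. It follows that $h_G=\max_{y\in B}\nu_G\cdot y$ lies between 0 and twice the distance from $o$ to the affine hull of $G$. Dividing $F$ into pyramids with apex $o$ gives

$$\sum_Gh_G\operatorname{vol}G\le2d\operatorname{vol}F. \tag{7}$$

The volume of $S+\delta B$ is a polynomial in $\delta\ge0$ [14]. Let $\Phi$ be its derivative at 0. The Brunn–Minkowski inequality gives

$$\Phi\ \ge\ d(\operatorname{vol}S)^{1-1/d}(\operatorname{vol}B)^{1/d}\ \ge\ \frac{d\operatorname{vol}S}{100\rho}. \tag{8}$$

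By (2), the part of $S+\delta B$ inside $F$ lies in $F(z+\delta\beta)$. Concavity and (5) give $\rho_F(z+\delta\beta)\le\rho+\delta/200$. So by (8) this part has volume at most

$$(\rho+\delta/200)^d\operatorname{vol}F\le\operatorname{vol}S+\delta\Phi/2+o(\delta).$$

Every other point of $S+\delta B$ lies beyond the hyperplane of some facet $G$, at distance at most $\delta h_G$ from it. Such a point has the form $x+\delta y$, where $y\in B$ and $x\in S$ is within $\delta h_G$ of the hyperplane. The orthogonal projections on the hyperplane of all points of this form make up a compact set, which decreases to $G(z)$ as $\delta\downarrow0$. Therefore the part of $S+\delta B$ outside $F$ has volume at most $\delta\sum_Gh_G\operatorname{vol}G(z)+o(\delta)$. Adding the two parts, we obtain

$$\sum_Gh_G\operatorname{vol}G(z)\ge\Phi/2.$$

By (7), the facets that are not dense contribute at most $d\operatorname{vol}S/400$ to this sum. By (8) and $\rho\le1$, this is at most $\Phi/4$. Hence

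$$\sum_{G\text{ dense at }z}h_G\operatorname{vol}G(z)\ge\Phi/4. \tag{9}$$

Finally suppose $h_G>0$, and choose $y\in B$ with $\nu_G\cdot y=h_G$. Let $\pi$ be the $(d-1)$-dimensional volume of the orthogonal projection of $S$ along $y$. Since $B$ contains the segment $[0,y]$, we have $\Phi\ge|y|\pi$. A chord of $S$ parallel to $y$ has length at most $w_G(z)|y|/h_G$. Thus

$$h_G\operatorname{vol}S\le w_G(z)|y|\pi\le w_G(z)\Phi.$$

Substituting this in (9) proves (6). ∎

Passing to a dense facet loses only a constant factor in $\sigma$, and hence only $O(1/d)$ in $\rho$. We now add up these losses.

**Lemma 3.** *Let $\varepsilon>0$, and let $F_n\supset\dots\supset F_0=\{v\}$ be faces of $P$ with $\dim F_d=d$. Let $z_n=\min_{F_n}g$ and $z_{d-1}=z_d+\Delta_d$, where $\Delta_d>0$. Suppose that for $d=1,\dots,n$:*

(i) *$\sigma_{F_{d-1}}(z_{d-1})\ge\sigma_{F_d}(z_{d-1})/3200$;*

(ii) *either $\Delta_d=\varepsilon$, or (6) fails for $F_d$ at $z_d+\Delta_d/2$.*

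*Then $g(v)\le z_n+n\varepsilon+3600\Lambda_n$.*

**Proof.** By (i) and induction, each $F_d(z_d)$ is nonempty. In particular $g(v)\le z_0$.

Put $r_d=\rho_{F_d}(z_d)$ and $s_d=\rho_{F_d}(z_{d-1})$. If $\Delta_d\ne\varepsilon$, then Lemma 2 shows that (5) fails for $F_d$ with $z'=z_d$ and $z=z_d+\Delta_d/2$. So in either case

$$\Delta_d\le\varepsilon+400\beta_d(s_d-r_d). \tag{10}$$

For $d\ge2$, condition (i) gives

$$r_{d-1}\ge s_d\Bigl(\frac{s_d}{3200}\Bigr)^{1/(d-1)}\ge s_d-\frac{s_d\ln(3200/s_d)}{d-1}\ge s_d-\frac9{d-1},$$

because $s\ln(3200/s)$ increases on $(0,1]$ and $\ln3200<9$. Hence for $1\le j\le n$,

$$\sum_{d=j}^n(s_d-r_d)=s_j-r_n+\sum_{d=j+1}^n(s_d-r_{d-1})\le1+9\sum_{d=j}^{n-1}\frac1d.$$

Multiply by $\beta_j-\beta_{j-1}\ge0$ and sum over $j$. This yields

$$\sum_{d=1}^n\beta_d(s_d-r_d)\le\beta_n+9\sum_{d=1}^{n-1}\frac{\beta_d}d\le9\Lambda_n.$$

Summing (10) completes the proof. ∎

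**Theorem 1.** *Every polytope $P$ of dimension $n\ge1$ has a vertex $v$ with $g(v)\le\min_Pg+3600\Lambda_n$. If $P$ is a 0–1 polytope, then*

$$\beta_n\le\gamma\le3600\Lambda_n\le3600(2+\ln n)\beta_n. \tag{11}$$

**Proof.** Fix $\varepsilon>0$ and start with $F_n=P$. Given $F_d$ and $z_d$, let $\Delta_d$ be the first of $\varepsilon,2\varepsilon,4\varepsilon,\dots$ for which (6) holds at $z_d+\Delta_d$. By Lemma 2, this happens at the latest when $\Delta_d\ge200\beta(F_d)$. Let $F_{d-1}$ be a facet that is dense at this level. Lemma 3 applies, and since there are finitely many vertices we may let $\varepsilon$ tend to 0.

Now apply this to a face $F$ and the function $g(x)=f(x-q)$, where $q\in F$. Since $\min_Fg\le0$, we get $\gamma(F)\le3600\Lambda_n$. The lower bound in (11) is Lemma 1. ∎

To make the descent efficient, we must find a dense facet among what may be exponentially many. Inequality (6) allows this to be done by sampling.

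## A procedure for finding a good vertex

We return to (1), with $D$ and $c$ integral and $P$ a 0–1 polytope given by a linear optimization oracle.

Find an extreme point $(x^*,z^*)$ that minimizes $z$ subject to $x\in P$ and $D_ix+c_i\le z$ for all $i$. Let $F$ be the smallest face of $P$ containing $x^*$. Set $z=z^*$ and $\varepsilon=1/(2kQ)$, where $Q$ is the denominator of $z^*$.

*Step 1.* If $F$ is a vertex, output it and stop. Otherwise set $d=\dim F$ and $\Delta=\varepsilon$.

*Step 2.* Let $S=F(z+\Delta)$. Find an ellipsoid in $S$, with center $s$, whose enlargement about $s$ by the factor $2d^2$ contains $S$. Draw nearly uniform random points of $S$. For each, follow the ray from $s$ through it to the boundary of $F$, and find the smallest face $G$ containing the exit point. If $G$ is a facet of $F$, estimate $\sigma_G(z+\Delta)/\sigma_F(z+\Delta)$ within a factor 2. If some estimate is at least $1/1600$, accept that facet and go to Step 3. Otherwise double $\Delta$ and repeat Step 2.

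*Step 3.* Replace $F$ by the accepted facet and $z$ by $z+\Delta$. Go to Step 1.

The procedure does not need to know $\gamma$ or the numbers $\beta_d$.

**Theorem 2.** *Let $P$ be a 0–1 polytope given by a linear optimization oracle, let $D$ and $c$ be integral, and put $n=\min(k,m-1)$. The procedure can be implemented in oracle-polynomial time so that, with probability at least $3/4$, it outputs a vertex $v$ with*

$$g(v)\le z^*+7200\Lambda_n\le z^*+7200\Bigl(\gamma_n+\sum_{d=1}^{n-1}\frac{\gamma_d}{d}\Bigr).$$

*In particular, $g(v)\le z^*+O(\log(n+2))\,\gamma$.*

**Proof.** The initial face has dimension at most $m-1$. Otherwise there would be a nonzero pair $(y,t)$, with $y$ parallel to the face and $D_iy=t$ for all $i$, and $(x^*,z^*)$ would not be extreme.

We use two standard results on rational polytopes that are given by a separation oracle and have inequalities of polynomially bounded encoding length. First, by [10, Chapters 4 and 6], separation and optimization are polynomially equivalent. One can also compute in polynomial time an optimal vertex, the affine hull, the smallest face containing a given rational point, and the ellipsoid of Step 2. Second, by [7], the volume can be estimated with relative error $\eta$, and a point can be drawn within total variation distance $\eta$ of uniform, in randomized time polynomial in the input size and $1/\eta$. The probability of a wrong estimate can be made exponentially small.

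All faces of $P$ are 0–1 polytopes. So these results apply to them and to their sets $F(z)$, as long as $z$ has polynomial length. We work in coordinates of the affine hull of the face, which does not affect $\sigma$. The case $\sigma_G=0$ is recognized exactly, by testing emptiness and computing an affine hull.

Suppose (6) holds at the level $\zeta=z+\Delta$. By the choice of the ellipsoid, the distance from $s$ to the hyperplane of a facet $G$ is at least $w_G(\zeta)/(4d^2)$. The pyramids with apex $s$ and bases $G(\zeta)$, for $G$ dense, lie in $S$ and have disjoint interiors. By (6) their total volume is at least $\operatorname{vol}S/(16d^3)$. A ray through an interior point of such a pyramid leaves $F$ in the relative interior of a dense facet.

Consequently each sample finds a dense facet with probability at least $1/(32d^3)$, if it is drawn accurately enough. Polynomially many bits suffice for the samples. Indeed, for some polynomial $L$ in the input size, the pyramids are bounded by at most $2^L$ hyperplanes in all, and $\operatorname{vol}S\ge2^{-L}$.

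Call an execution of Step 2 *correct* if its estimates are accurate and it accepts a facet whenever (6) holds. An accurate estimate for a dense facet is at least $1/1600$. So with polynomially many samples, an execution is correct except with exponentially small probability.

Let $U$ be the largest absolute value of an entry of $D$. Then $\beta(F)\le kU$, and by Lemma 2 a correct execution accepts once $\Delta\ge200kU$. Thus, if all executions are correct, there are at most $k(2+\log_2(1+200kU/\varepsilon))$ of them. We abandon the run if this number is exceeded. All levels then have polynomial length, and the running time is polynomial. With probability at least $3/4$ all executions are correct.

In that event the hypotheses of Lemma 3 hold, and

$$g(v)-z^*\le\frac1{2Q}+3600\Lambda_n.$$

Since $g(v)$ is an integer, the left side is either 0 or at least $1/Q$. Hence it is at most $7200\Lambda_n$. Lemma 1 gives the remaining assertions. ∎

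Thus a bound on the gap, even one with a nonconstructive proof, is attained in polynomial time up to a logarithmic factor. If the bound has the form $\gamma_d\le Kd^\alpha$, with $\alpha>0$ fixed, the procedure achieves $O(Kn^\alpha)$ and loses only a constant factor. For the totally unimodular systems of [17], written as equations, we obtain the following.

**Corollary 1.** *Let $A$ be totally unimodular, and consider the minimization of $\max_i\{D_ix+c_i\}$ subject to $Ax=b$, $0\le x\le a$, $x$ integral. Let $\Gamma$ be the supremum of the difference between the integral and real optima, over all real $c$ and all integral $a,b$ for which the system is feasible. For any feasible instance with integral data, an integral solution whose value exceeds the real optimum by at most $O(\log(1+\min(k,m)))\,\Gamma$ can be found in randomized polynomial time.*

**Proof.** Let $x^*$ be a real optimum, and add the bounds $\lfloor x^*\rfloor\le x\le\lceil x^*\rceil$. By total unimodularity, the feasible region becomes an integral translate of a 0–1 polytope. Each of its faces is obtained by fixing variables at their bounds. After an integral translation, such a face is the feasible region for another pair $a,b$, and its integral points are its vertices. Hence $\gamma\le\Gamma$, and Theorem 2 applies. ∎

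We turn to the consequences for vector balancing. Condition (3) does not mention integral points, so Theorem 1 can also be used to prove new bounds on the gap. Say that a set of vectors can be *balanced within $h$* if $f\le h$ at some signed sum of them. The following lemma is due to Lovász, Spencer and Vesztergombi [11]. We recall the proof, since $f$ need not be symmetric.

**Lemma 4.** *Suppose that every subset of $\{u_1,\dots,u_d\}$ can be balanced within $h\ge0$. Then for each $t\in[0,1]^d$ there is an $x\in\{0,1\}^d$ with $f(\sum_i(x_i-t_i)u_i)\le h$.*

**Proof.** If all $t_i$ are multiples of $2^{-r}$, change the odd multiples by $\pm2^{-r}$, using signs that balance the corresponding vectors. This costs at most $2^{-r}h$. Repeat with $r-1,\dots,1$. The general case follows by continuity. ∎

An *edge vector* of $P$ is the difference of two adjacent vertices. Let $E_d$ be the least number within which every linearly independent set of at most $d$ edge vectors can be balanced. Define $H_d$ in the same way for the coordinate unit vectors, so that $H_k$ is the hereditary discrepancy.

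**Theorem 3.** *Let $P$ be a 0–1 polytope of dimension $n$, and let $f$ be a seminorm.*

(a) *$\beta_d\le2E_d$ for all $d$. Hence $\gamma\le7200\bigl(E_n+\sum_{d=1}^{n-1}E_d/d\bigr)$.*

(b) *If adjacent vertices of $P$ differ in at most two coordinates, as in matroid polytopes, then $\beta_d\le2H_{2d}$ for all $d$. Hence $\gamma=O(H_k\log k)$.*

**Proof.** Let $F$ be a face of dimension $d\ge1$. If a set $T\subseteq F$ has volume at least $50^{-d}\operatorname{vol}F$, then $\beta(F)$ is at most its $f$-diameter, since any $v\in T$ will serve in (3). By Theorem 1, it suffices to find such sets of diameter at most $2E_d$ and $2H_{2d}$, respectively.

(b) The direction space of $F$ is spanned by $d$ edge vectors, so at most $2d$ coordinates vary on $F$. By Lemma 4, $F$ is covered by $4^d$ balls of $f$-radius $H_{2d}$. Take for $T$ the largest intersection of $F$ with one of them.

(a) We begin with an exchange argument familiar from optimal design. In the direction space of $F$, choose edge vectors $u_1,\dots,u_{2d}$ of $F$, with repetitions allowed, that maximize $\det\sum_iu_iu_i^{\mathsf T}$. Change the Euclidean structure so that this matrix is the identity. Ratios of volumes are unaffected.

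Now $\sum_i|u_i|^2=d$, so some $u_i$ has $|u_i|^2\le1/2$. Replacing it by any edge vector $e$ of $F$ gives the determinant

$$(1-|u_i|^2)(1+|e|^2)+(u_i\cdot e)^2,$$

which is at most 1 by maximality. Therefore $|e|\le1$. Also, by the Cauchy–Binet formula, some $d$ of the chosen vectors, say $u_1,\dots,u_d$, span a parallelepiped $\Pi$ of volume at least $\binom{2d}{d}^{-1/2}\ge2^{-d}$.

Next, each $q\in F$ is within Euclidean distance $\sqrt d/2$ of a vertex. To see this, start at $x=q$. If $x$ is not a vertex, let $e$ be an edge vector of the smallest face containing $x$. The points $x+te$ of this face correspond to an interval $-t_1\le t\le t_2$ with $t_1,t_2>0$. Since $e$ has a coordinate $\pm1$, we have $t_1+t_2\le1$. Choose an endpoint at random so that its mean is $x$. The expected increase of $|x-q|^2$ is $t_1t_2|e|^2\le1/4$, so some endpoint increases it by at most $1/4$. That endpoint lies in a smaller face, and at most $d$ such moves lead to a vertex.

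Since $F$ has at most $2^d$ vertices, some Euclidean ball of radius $\sqrt d/2$ meets $F$ in a set $V$ with $\operatorname{vol}V\ge2^{-d}\operatorname{vol}F$.

The mean squared distance of a point of $\Pi$ from its center is at most $d/12$. By Markov's inequality, at least two thirds of $\Pi$ lies within distance $\sqrt d/2$ of the center. By Lemma 4, $\Pi$ is covered by $2^d$ balls of $f$-radius $E_d$. Hence there is a set $W$ of $f$-diameter at most $2E_d$, contained in a Euclidean ball of radius $\sqrt d/2$, with $\operatorname{vol}W\ge\frac23\,4^{-d}\ge6^{-d}$.

The integral of $\operatorname{vol}(V\cap(W+x))$ over $x$ equals $\operatorname{vol}V\operatorname{vol}W$. The integrand vanishes outside a ball of radius $\sqrt d$, whose volume is at most $(2\pi\mathrm e)^{d/2}$. So for some $x$ the set $T=V\cap(W+x)$ has

$$\operatorname{vol}T\ge\bigl(12\sqrt{2\pi\mathrm e}\bigr)^{-d}\operatorname{vol}F\ge50^{-d}\operatorname{vol}F.\qquad∎$$

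**Corollary 2.** *Under the assumptions of Theorem 2, suppose that $|D_ie|\le\lambda$ for all $i$ and all edge vectors $e$ of $P$. Then, with probability at least $3/4$, the procedure finds a vertex of value at most $z^*+O(\lambda\sqrt m)$.*

**Proof.** Replacing $f(y)$ by the seminorm $\|Dy\|_\infty$ can only increase $\beta_d$. By Spencer's theorem [15], any $d\le m$ vectors in $[-\lambda,\lambda]^m$ have a signed sum of maximum norm $O(\lambda\sqrt{d\log(2m/d)})$. By Theorem 3(a), the same bound holds for $\beta_d$. Since $\sum_{d\le m}\sqrt{\log(2m/d)/d}=O(\sqrt m)$, Theorem 2 gives the result. ∎

Other norms are treated in the same way. For the matrix Spencer theorem [1, 4], summing the partial coloring bound in [4, Section 2] gives the following form: any $d\le N$ symmetric $N\times N$ matrices of operator norm at most 1 have a signed sum of norm $O(N^{1/3}d^{1/6})$. Let $P$ be a 0–1 polytope of dimension at most $N$, and let $M$ be a linear map that sends each edge vector to such a matrix. Theorem 3(a) shows that for each $q\in P$ there exists a vertex $v$ with $\|M(v-q)\|=O(\sqrt N)$.

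The closest earlier results with exact constraints concern particular polytopes and error measures. Bansal and Nagarajan [5] extended partial coloring to matroid polytopes, and obtained constructive bounds of Spencer's type there. Ercan [9] has recently derived rounding theorems from vector balancing under totally unimodular and submodular constraints, among others, and these may overlap the existence statement in Corollary 2. The closest precedent for our descent is an algorithm of Eldan and Singh [8] for non-symmetric convex sets. It produces a partial coloring by fixing one coordinate at a time, losing a constant factor of Gaussian measure at each step. Lemma 2 plays this role for the facets of an arbitrary polytope.

The logarithm in (11) cannot be removed, even for the cube. Newman, Neiman and Nikolov [13] constructed, for infinitely many $k$, three orderings of $k$ elements such that every signing has a prefix sum of absolute value $\Omega(\log k)$ in one of them. Let $f$ be the largest absolute prefix sum in these orderings. The center of the cube shows that $\gamma=\Omega(\log k)$. On the other hand, for a single ordering, alternating signs balance any subset within 1. Applying Lemma 4 to each ordering and intersecting, we cover a $d$-dimensional face by $8^d$ sets of $f$-diameter at most 2. Thus $\beta_k\le2$.

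Hereditary discrepancy can be approximated within polylogarithmic factors in polynomial time [6, 12]. Our last theorem shows that the one-sided gap behaves differently, although the procedure attains it within $O(\log k)$.

**Theorem 4.** *For each fixed $0<\varepsilon<1/2$, it is NP-hard to approximate the gap $\gamma$ of (1) within the factor $k^{1/2-\varepsilon}$, even for $P=[0,1]^k$.*

**Proof.** Take a graph with $N$ nodes and independence number $\alpha$. Give each node $i$ a block of $N$ variables $y_{it}$, with sum $Y_i$, so that $k=N^2$. Let the rows of $D$ be the forms

$$\sum_iY_i\qquad\text{and}\qquad-k\Bigl(y_{it}+\sum_{j\text{ adjacent to }i}Y_j\Bigr)\quad\text{for all }i,t.$$

Consider a face whose free variables are the blocks of a maximum independent set, and round its center. If some variable is rounded down, the error in its row is $k/2\ge N\alpha/2$. Otherwise the error in the first row is $N\alpha/2$. Hence $\gamma\ge N\alpha/2$.

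Conversely, let $J$ be any set of variables, and call a node present if its block meets $J$. We assign signs to $J$ and zero to the other variables. If a present node has no present neighbor, give all its variables in $J$ the sign $+1$. There are at most $\alpha$ such nodes. For every other present node, choose signs with $Y_i\in\{1,2\}$. The first row is then at most $N\alpha+2N\le3N\alpha$, and all other rows are at most 0. By Lemma 4, $\gamma\le3N\alpha$.

An approximation of $\gamma$ within $k^{1/2-\varepsilon}$ therefore gives one of $\alpha$ within $6N^{1-2\varepsilon}$. But approximating $\alpha$ within $N^{1-\varepsilon}$ is NP-hard [18]. ∎

We end with two open questions. The first is whether the guarantee of Theorem 2 can be achieved deterministically, for instance by solving linear programs only. The second concerns the hypothesis of [17], which asks only that real feasibility imply integral feasibility for all integral right-hand sides and bounds. Our proofs need the stronger property that the relaxation is an integral polytope. We do not know whether an analogue of Corollary 1 holds for systems of inequalities under the weaker one.
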